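\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\I}{\mathbf I_p}
\newcommand{\Q}{\mathbf Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathcal H}
\newcommand{\Pt}{\mathcal P_2}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Dimension-free guarantees for Langevin sampling from\\ smooth log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual guarantees for the Langevin Monte Carlo algorithm, applied to a density $\pi\propto e^{-f}$ on $\RR^p$, charge the largest curvature of $f$ once for each of the $p$ directions. We show that the discretisation error is governed by a quantity that can be much smaller: the root mean square $F_\lambda$, under $\pi$, of the Frobenius norm of $\nabla^2f-\lambda\I$. Here $\lambda=0$ corresponds to the standard algorithm, and $\lambda>0$ to a slight reduction of the injected noise. If $f$ is $m$-strongly convex with an $M$-Lipschitz gradient, the total variation bias at step-size $h\le1/(2M)$ is at most $hF_\lambda/\sqrt8$. Precision $\eps$ is therefore reached in $O\big((M/m+F_\lambda/(m\eps))\log(p/\eps)\big)$ iterations. A lower bound valid for every target shows that $F_\lambda$ is the relevant quantity. The method extends to convex potentials with an $\alpha$-H\"older gradient, for which a step-size of order $p^{-4\alpha^2/\{(1+\alpha)(1+3\alpha)\}}$ is shown to be sufficient.
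\end{abstract}

\section{Introduction}

Consider a probability density $\pi\propto e^{-f}$ on $\RR^p$, for instance the posterior density of a statistical model. Assume that, for some constants $M\ge m>0$,
\begin{equation}\label{cond}
\begin{cases}
f(x)-f(y)-\nabla f(y)^\top(x-y)\ge \frac m2\|x-y\|^2,\\
\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|,
\end{cases}
\qquad\forall x,y\in\RR^p,
\end{equation}
and put $\kappa=M/m$. Gradient descent locates the mode $\theta^*$ of $\pi$ in a number of steps proportional to $\kappa$, up to a logarithm, whatever the dimension. Its counterpart for drawing a point from $\pi$ is the Langevin Monte Carlo (LMC) algorithm
\begin{equation}\label{lmc}
\vartheta_{k+1}=\vartheta_k-h\nabla f(\vartheta_k)+\sqrt{2h}\,\xi_{k+1},\qquad k=0,1,2,\ldots,
\end{equation}
in which the $\xi_k$ are independent standard Gaussian vectors. The following guarantee is our starting point.

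\begin{theorem}[Theorem 2 in \citet{Dal}, in its simplest form]\label{th:old}
Let $f$ satisfy \eqref{cond}, let $h\le1/M$, $T=Kh$ and $\vartheta_0\sim\mathcal N_p(\theta^*,M^{-1}\I)$. Then the distribution $\nu_K$ of $\vartheta_K$ satisfies
\begin{equation}\label{old}
\|\nu_K-\pi\|_\TV\le\frac12\exp\Big\{\frac p4\log\kappa-\frac{mT}2\Big\}+\frac12\big(pM^2Th\big)^{1/2}.
\end{equation}
\end{theorem}

This leads to about $\kappa^2p^3\eps^{-2}$ iterations for a precision $\eps$. The count has since been reduced to $\kappa p\,\eps^{-2}$ by \citet{DMM} and, for the Wasserstein distance, to $\kappa\sqrt p\,\eps^{-1}$ by \citet{PW}. The factor $\sqrt p\,\eps^{-1}$ cannot be avoided in a bound for \eqref{lmc} that involves only $m$, $M$ and $p$, since it already appears for a standard Gaussian target. Many posterior densities, however, differ from an isotropic Gaussian prior mainly in a few directions, which may be unknown and may change from point to point. One would like to pay only for those directions.

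To this end we introduce, for $\lambda\in[0,M]$, the quantity
\begin{equation}\label{F}
F_\lambda=\Big(\int_{\RR^p}\|\nabla^2f(x)-\lambda\I\|_F^2\,\pi(x)\,dx\Big)^{1/2}.
\end{equation}
The Hessian exists almost everywhere because $\nabla f$ is Lipschitz, so no new assumption is involved, and $F_\lambda\le M\sqrt p$. We study the update rule
\begin{equation}\label{algo}
\vartheta_{k+1}=\vartheta_k-h\nabla f(\vartheta_k)+\sqrt{2h-\lambda h^2}\;\xi_{k+1},\qquad k=0,1,2,\ldots
\end{equation}
For $\lambda=0$ this is \eqref{lmc}. For $\lambda>0$ it is still the LMC algorithm, applied to the potential $f/(1-\lambda h/2)$ with step-size $h(1-\lambda h/2)$. Our main result replaces the last term of \eqref{old} by $hF_\lambda/\sqrt8$, an expression in which $p$, $T$, $m$ and $M$ do not appear. Table~\ref{tab} compares the resulting number of iterations with earlier ones. We also prove a lower bound that holds for each individual target, and we extend the analysis to convex potentials satisfying neither of the two inequalities in \eqref{cond}.

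\begin{table}[ht]
\caption{\label{tab}Number of iterations sufficient for precision $\eps$ under \eqref{cond}, up to logarithmic factors. In the third row, $\mathbf B$ is a fixed matrix with $\nabla^2f-m\I\preceq\mathbf B$ everywhere, so that $F_m^2\le\tr(\mathbf B^2)$; an additional term of order $\eps^{-2}$ is omitted there.}
\centering\medskip
\begin{tabular}{l|c|l}
\hline
 & iterations & criterion\\
\hline
\citet{Dal} & $\kappa^2p^3\eps^{-2}$ & total variation, last iterate\\
\citet{DMM} & $\kappa p\,\eps^{-2}$ & $\KL^{1/2}$, averaged law\\
\citet{FMZ} & $\tr(\mathbf B^2)(m\eps)^{-2}$ & $\KL^{1/2}$, averaged law\\
\citet{PW} & $\kappa\sqrt p\,\eps^{-1}$ & $\sqrt m\,W_2$, last iterate\\
\hline
Corollary~\ref{cor} & $\kappa+F_\lambda(m\eps)^{-1}$ & total variation, last iterate\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\nu-\mu\|_\TV=\sup_A|\nu(A)-\mu(A)|$. A distribution and its density are denoted by the same letter, and $S_\#\nu$ is the image of $\nu$ by a map $S$. The set $\Pt$ of distributions on $\RR^p$ with a finite second moment is equipped with the quadratic Wasserstein distance $W_2$. The Kullback--Leibler divergence is denoted by $\KL$, and $\Ent(\nu)=\int\nu\log\nu$. Thus
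\begin{equation}\label{KL}
\KL(\nu\|\pi)=\Ent(\nu)-\Ent(\pi)+\E_\nu f-\E_\pi f.
\end{equation}
Finally, $\Q$ is the Markov kernel of \eqref{algo}, $\nu_k=\nu_0\Q^k$ is the law of $\vartheta_k$, and
\[
\Psi(x)=x-h\nabla f(x),\qquad\sigma^2=2h-\lambda h^2,\qquad T=Kh.
\]

\section{Background on the algorithm}

Under \eqref{cond} and for $h\le1/M$, the map $\Psi$ is $(1-mh)$-Lipschitz. The kernel $\Q$ is then a contraction of $(\Pt,W_2)$, so it has a unique invariant distribution $\pi_h\in\Pt$, which also depends on $\lambda$. Convergence to $\pi_h$ is well understood \citep{DM19,AT}. We use it in the following form, whose known proof is recalled in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:mix}
Under \eqref{cond}, if $h\le1/(2M)$, $\lambda\in[0,M]$, $K\ge1$ and $\nu_0\in\Pt$, then
\[
\|\nu_K-\pi_h\|_\TV^2\le\frac{m\,W_2^2(\nu_0,\pi_h)}{3(e^{2mT}-1)}.
\]
\end{lemma}

The difficulty lies in the distance between $\pi_h$ and $\pi$. Following \citet{Wib} and \citet{DMM}, we split one iteration into a gradient step and a noise step:
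\[
\mu_k=\Psi_\#\nu_k,\qquad\nu_{k+1}=\mu_k*\mathcal N_p(0,\sigma^2\I).
\]
The first acts on the term $\E_\nu f$ of \eqref{KL}, and the second on the term $\Ent(\nu)$. \citet{DMM} track the squared Wasserstein distance to $\pi$ along both steps. This leaves an error of order $h\,\E\|\nabla f\|^2$ in the Kullback--Leibler divergence, which may be as large as $hMp$.

We track instead the distance to the image of $\pi$ by one gradient step. The term $\frac{h^2}2\E_\pi\|\nabla f\|^2$ then appears in both steps, with opposite signs, and cancels. A displacement of the target of order $h\nabla f$ also occurs in \citep{PW}, where it is obtained from a Poisson equation and used within a synchronous coupling.

The argument does not need strong convexity, and it needs smoothness only approximately. We therefore carry it out for a differentiable convex function $f$, with $e^{-f}$ integrable, under the following condition, in which $M>0$ and $\delta\ge0$:
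\begin{equation}\label{condA}
f\le\varphi\le f+\delta\quad\text{for some convex function $\varphi$ with an $M$-Lipschitz gradient.}
\end{equation}
Under \eqref{cond} one takes $\varphi=f$ and $\delta=0$. In general we set
\[
S(x)=x-h\nabla\varphi(x),\qquad\rho=S_\#\pi,\qquad F_\lambda(\varphi)^2=\E_\pi\|\nabla^2\varphi-\lambda\I\|_F^2.
\]
For $h\le1/(2M)$, the map $S$ is a $1$-Lipschitz bijection of $\RR^p$ with a Lipschitz inverse. By Lemma~\ref{lem:coco} below, $\|\nabla f-\nabla\varphi\|^2\le2M\delta$, so the laws $\nu_k$ and $\mu_k$ belong to $\Pt$ whenever $\nu_0$ does.

\section{Dimension-free bounds on the error of the algorithm}

The next two lemmas describe the two halves of an iteration. The first is elementary and the second is the core of the paper. Both are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:grad}
Assume \eqref{condA} and $h\le1/(2M)$. For every $\nu\in\Pt$,
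\[
\tfrac12W_2^2(\Psi_\#\nu,\rho)-\tfrac12W_2^2(\nu,\rho)+h\,(\E_\nu f-\E_\pi f)\le-\frac{h^2}2\E_\pi\|\nabla\varphi\|^2+h^2M\delta.
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Assume \eqref{condA}, $h\le1/(2M)$ and $\lambda\in[0,M]$. For every $\mu\in\Pt$, the distribution $\nu=\mu*\mathcal N_p(0,\sigma^2\I)$ satisfies
\[
\tfrac12W_2^2(\nu,\rho)-\tfrac12W_2^2(\mu,\rho)+h\,\big(\Ent(\nu)-\Ent(\pi)\big)\le\frac{h^2}2\E_\pi\|\nabla\varphi\|^2+\frac{h^3}4F_\lambda(\varphi)^2.
\]
\end{lemma}

Apply Lemma~\ref{lem:noise} to $\mu_{k-1}$ and Lemma~\ref{lem:grad} to $\nu_k$, add the two inequalities and use \eqref{KL}. This gives, for every $k\ge1$,
\begin{equation}\label{onestep}
\KL(\nu_k\|\pi)\le\frac{W_2^2(\mu_{k-1},\rho)-W_2^2(\mu_k,\rho)}{2h}+\frac{h^2}4F_\lambda(\varphi)^2+hM\delta.
\end{equation}
The first term on the right vanishes for a stationary chain. This leads to the main result, whose proof is completed in Section~\ref{sec:proofs}.

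\begin{theorem}\label{th:main}
Let $f$ satisfy \eqref{cond}, and let $\lambda\in[0,M]$ and $h\le1/(2M)$. Then
\begin{equation}\label{bias}
\KL(\pi_h\|\pi)\le\frac{h^2F_\lambda^2}4.
\end{equation}
If the algorithm \eqref{algo} is started from $\nu_0=\mathcal N_p(\theta^*,M^{-1}\I)$, then for every $K\ge1$,
\begin{equation}\label{main}
\|\nu_K-\pi\|_\TV\le\Big\{\frac p{e^{2mT}-1}\Big\}^{1/2}+\frac{hF_\lambda}{\sqrt8}.
\end{equation}
\end{theorem}

\begin{remark}
The ratio of the last term of \eqref{main} to the last term of \eqref{old} is $F_\lambda/(M\sqrt{2pK})$. Moreover, Talagrand's inequality $W_2^2(\cdot,\pi)\le(2/m)\KL(\cdot\|\pi)$ turns \eqref{bias} into
\begin{equation}\label{W2}
W_2(\pi_h,\pi)\le hF_\lambda/\sqrt{2m}.
\end{equation}
For comparison, the bound of \citet{PW} is $6hM\sqrt{p/m}$, for $\lambda=0$ and $h\le1/M$.
\end{remark}

The theorem translates into the following tuning rule.

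\begin{corollary}\label{cor}
Let $f$ satisfy \eqref{cond}, let $\eps\in(0,1)$ and $\lambda\in[0,M]$, and let $F>0$ be any upper bound on $F_\lambda$. With the initial distribution of Theorem~\ref{th:main} and
\[
h=\min\Big\{\frac1{2M},\frac{\sqrt2\,\eps}F\Big\},\qquad
K=\Big\lceil\max\Big\{\kappa,\frac F{\sqrt8\,m\eps}\Big\}\log\Big(1+\frac{4p}{\eps^2}\Big)\Big\rceil,
\]
we have $\|\nu_K-\pi\|_\TV\le\eps$.
\end{corollary}

\begin{proof}
The maximum in the definition of $K$ equals $1/(2mh)$. Hence $e^{2mT}-1\ge4p/\eps^2$, and each term in \eqref{main} is at most $\eps/2$.
\end{proof}

The supremum of $\|\nabla^2f-\lambda\I\|_F$ is often a convenient choice of $F$. Suppose, for instance, that at every point the $j$th largest eigenvalue of $\nabla^2f-m\I$ is at most $M/j$, with no restriction on the eigenvectors. Then $F_m\le2M$, and $O(\kappa\eps^{-1}\log(p/\eps))$ iterations suffice. Whenever $F_\lambda=O(M\eps)$, the count is $O(\kappa\log(p/\eps))$, as for gradient descent.

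We next show that $F_\lambda$ is not an artefact of the proof. The following statement concerns every target, and not only the least favourable one.

\begin{proposition}\label{prop:low}
For every $f$ satisfying \eqref{cond} and every $\lambda\in[0,M]$,
\[
\frac{F_\lambda^2}{8(1+\kappa)}\le\liminf_{h\to0}\frac{\KL(\pi_h\|\pi)}{h^2}\le\limsup_{h\to0}\frac{\KL(\pi_h\|\pi)}{h^2}\le\frac{F_\lambda^2}4.
\]
\end{proposition}

For Gaussian targets, neither the limit nor the factor $1+\kappa$ is needed. Let $\pi$ have precision matrix $\mathbf A$ with eigenvalues $a_i$. Then $\pi_h$ is Gaussian with the same mean and with a covariance matrix $\Sigma$ such that $\mathbf A\Sigma-\I$ has eigenvalues $e_i=h(a_i-\lambda)/(2-ha_i)$. By \citet[Theorem 1.1]{DMR}, the total variation distance between two such laws is at least $\frac1{100}\min\{1,(\sum_ie_i^2)^{1/2}\}$. Therefore $\|\pi_h-\pi\|_\TV\ge\frac1{100}\min\{1,hF_\lambda/2\}$ for all $h\le1/(2M)$.

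\section{Some extensions}

The results of this section require no new argument.

\subsection{Removing the logarithm of the dimension}

The dimension enters \eqref{main} only through the initial distribution. Take $\lambda=m$ and $\nu_0=\mathcal N_p(x_0,m^{-1}\I)$. Let $\bar\theta$ be the mean of $\pi$ and $\gamma=\mathcal N_p(\bar\theta,m^{-1}\I)$. The vector field $\nabla f(x)-m(x-\bar\theta)$ is centred under $\pi$. The Talagrand and logarithmic Sobolev inequalities for $\gamma$, followed by the Poincar\'e inequality $\mathrm{Var}_\pi(g)\le m^{-1}\E_\pi\|\nabla g\|^2$ \citep[see][]{BGL}, give
\[
W_2^2(\gamma,\pi)\le m^{-2}\int\|\nabla f(x)-m(x-\bar\theta)\|^2\pi(x)\,dx\le m^{-3}F_m^2.
\]
Together with \eqref{W2}, this yields $\sqrt m\,W_2(\nu_0,\pi_h)\le\sqrt m\,\|x_0-\bar\theta\|+2F_m/m$. By Lemma~\ref{lem:mix}, \eqref{bias} and Pinsker's inequality,
\[
\|\nu_K-\pi\|_\TV\le\frac{\sqrt m\,\|x_0-\bar\theta\|+2F_m/m}{\{3(e^{2mT}-1)\}^{1/2}}+\frac{hF_m}{\sqrt8},
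\]
and $p$ no longer appears.

\subsection{Preconditioned algorithm}

Let $\mathbf A$ be positive definite. Running \eqref{algo} on the potential $y\mapsto f(\mathbf Ay)$ and multiplying the output by $\mathbf A$ gives an approximate sample from $\pi$, with the same total variation error. Corollary~\ref{cor} applies with the constants $m$, $M$ of the new potential and with $F_\lambda^2=\E_\pi\|\mathbf A\nabla^2f\mathbf A-\lambda\I\|_F^2$. For the ideal choice $\mathbf A=(\E_\pi\nabla^2f)^{-1/2}$ and $\lambda=1$, this is the total variance of the normalised Hessian. The bias bound then involves only the fluctuations of the curvature.

\subsection{Densities that are not strongly log-concave}

Let $\bar\nu_K=K^{-1}\sum_{k=1}^K\nu_k$ be the law of an iterate chosen uniformly at random. Since $\|\Psi(x)-S(y)\|\le\|x-y\|+h\sqrt{2M\delta}$, we have $W_2(\mu_0,\rho)\le W_2(\nu_0,\pi)+h\sqrt{2M\delta}$. Summing \eqref{onestep} over $k$ and using the convexity of the divergence gives the following result.

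\begin{proposition}\label{prop:avg}
Assume \eqref{condA}, $h\le1/(2M)$, $\lambda\in[0,M]$ and $\nu_0\in\Pt$. Then, for every $K\ge1$,
\[
\KL(\bar\nu_K\|\pi)\le\frac{\big(W_2(\nu_0,\pi)+h\sqrt{2M\delta}\,\big)^2}{2T}+\frac{h^2}4F_\lambda(\varphi)^2+hM\delta.
\]
\end{proposition}

In particular, let $f$ be convex with an $M$-Lipschitz gradient and let $R\ge W_2(\nu_0,\pi)$ be positive. Taking $\delta=0$, $h=\min\{1/(2M),2\eps/F_\lambda\}$ and $K=\lceil R^2\eps^{-2}\max\{M,F_\lambda/(4\eps)\}\rceil$, we get $\KL(\bar\nu_K\|\pi)\le2\eps^2$, and hence $\|\bar\nu_K-\pi\|_\TV\le\eps$.

\section{Guarantees for H\"older continuous gradients}

In Proposition~\ref{prop:avg} the approximation error $\delta$ is multiplied by $hM$. It may therefore be much larger than one, in which case the density proportional to $e^{-\varphi}$ need not be close to $\pi$. The function $\varphi$ is used only in the analysis. We exploit this freedom for potentials satisfying
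\begin{equation}\label{holder}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\alpha,\qquad\forall x,y\in\RR^p,
\end{equation}
with $\alpha\in(0,1)$. Put $\beta=2\alpha/(1+\alpha)$ and $\Lambda=L^{2/(1+\alpha)}$.

\begin{theorem}\label{th:holder}
Let $f$ be convex and satisfy \eqref{holder}, with $e^{-f}$ integrable. For every $h\le1/(2\Lambda)$, $K\ge1$ and $\nu_0\in\Pt$, the standard LMC algorithm \eqref{lmc} satisfies
\[
\KL(\bar\nu_K\|\pi)\le\frac{W_2^2(\nu_0,\pi)}T+14\,(\Lambda h)^{1+\beta}p^{\beta^2}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:proofs}. Making each term at most $\eps^2$ and applying Pinsker's inequality, we obtain the next statement.

\begin{corollary}\label{cor:holder}
Under the assumptions of Theorem~\ref{th:holder}, let $\eps\in(0,1)$, let $R\ge W_2(\nu_0,\pi)$ be positive, and set $h=\Lambda^{-1}(14p^{\beta^2}\eps^{-2})^{-1/(1+\beta)}$. Then $\|\bar\nu_K-\pi\|_\TV\le\eps$ as soon as
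\[
K\ge14\,\Lambda R^2\;p^{\frac{4\alpha^2}{(1+\alpha)(1+3\alpha)}}\;\eps^{-2-\frac{2(1+\alpha)}{1+3\alpha}}.
\]
\end{corollary}

For this class, the proximal sampler of \citet{FYC} uses an inverse step-size of order $\Lambda p^{\alpha/(1+\alpha)}$, up to logarithms. The exponent of $p$ in Corollary~\ref{cor:holder} is strictly smaller for every $\alpha\in(0,1)$. It equals $1/6$ instead of $1/4$ for $\alpha=1/3$, and $4/15$ instead of $1/3$ for $\alpha=1/2$. The proximal sampler, on the other hand, has a better dependence on $\eps$.

\section{Two examples}

The numbers below are evaluations of Corollary~\ref{cor}; no simulation is involved.

\subsection*{Example 1: a mixture of two Gaussian densities}

Let $\pi$ be the equal-weight mixture of $\mathcal N_p(a,\I)$ and $\mathcal N_p(-a,\I)$, with $\|a\|^2=1/2$. Then $\nabla^2f(x)=\I-aa^\top/\cosh^2(a^\top x)$. Thus $m=1/2$, $M=1$, $F_0\le\sqrt p$ and $F_1\le1/2$. For $p=60$ and $\eps=0.1$, \citet{Dal} reports that his guarantee requires about $7.7\times10^6$ iterations of LMC. Corollary~\ref{cor} certifies the same precision after $553$ iterations with $\lambda=0$, and after $36$ iterations with $\lambda=1$.

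\subsection*{Example 2: logistic regression with many covariates}

Consider logistic regression with an $n\times p$ design matrix $\mathbf X$ and the prior $\mathcal N_p(0,\tau^{-1}\I)$. The negative log-posterior satisfies $0\preceq\nabla^2f-\tau\I\preceq\mathbf X^\top\mathbf X/4$. We may take $m=\tau$ and $M=\tau+\lambda_{\max}(\mathbf X^\top\mathbf X)/4$, and then
\[
F_\tau\le\tfrac14\|\mathbf X^\top\mathbf X\|_F\le(M-m)\sqrt{\min(n,p)}.
\]
When $p\gg n$, the whole $p$-dimensional posterior is thus sampled in total variation in $O(\kappa\sqrt n\,\eps^{-1}\log(p/\eps))$ iterations. Fewer are needed if the spectrum of $\mathbf X^\top\mathbf X$ decays.

\section{Summary and relation to earlier work}

Under the assumptions of Theorem~\ref{th:old}, and for $h\le1/(2M)$, the Kullback--Leibler bias of the algorithm is at most $h^2F_\lambda^2/4$. This is the correct order for every target as $h\to0$, up to a factor depending only on $\kappa$. The same one-step inequality covers potentials that are not strongly convex or have only a H\"older gradient.

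Bounds that do not grow with the horizon $T$ go back to \citet{DM17}. The closest works to ours are those listed in Table~\ref{tab}. \citet{PW} established a first-order Wasserstein bias under \eqref{cond} alone, with coefficient proportional to $M\sqrt p$. When $F_\lambda$ is of that size, our number of iterations has the same order as theirs; in general we gain the factor $M\sqrt p/F_\lambda$, until the count reaches $\kappa$. \citet{FMZ} obtained dimension-free guarantees for a scheme that integrates a Gaussian prior exactly. Their noise variance is that of \eqref{algo} with $\lambda=m$, and adjusting the noise to preserve a Gaussian reference measure is an older idea \citep[see][]{CRSW}. Up to a logarithm, our count is at most of the order of the square root of theirs. It also concerns the last iterate, and it replaces a uniform upper bound on the Hessian by an average under $\pi$.

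\citet{DK} use an average of coordinatewise smoothness constants and obtain a Wasserstein bias of order $\sqrt{hp}$. For models like Example~2 with $n\lesssim p$, \citet{CPW} obtain about $\sqrt n/\eps$ iterations for the standard algorithm, in a subspace robust Wasserstein distance that controls low-dimensional marginals. Guarantees for LMC and its variants with H\"older gradients were given by \citet{CDJB} and \citet{CELSZ}.

Our results concern the LMC iteration. Over the whole class \eqref{cond}, more elaborate algorithms have a query complexity that is subpolynomial in $p$ \citep{OAI,Guo}, and we do not improve on them in the worst case. Corollary~\ref{cor} shows that one gradient and one Gaussian vector per step already give a logarithmic dependence on $p$ when $F_\lambda/(M\eps)$ is bounded. We leave open whether the exponent of $p$ in Corollary~\ref{cor:holder} is optimal.

\section{Postponed proofs}\label{sec:proofs}

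\subsection{Auxiliary results}

\begin{lemma}\label{lem:coco}
Assume \eqref{condA} and set $D(y,x)=f(y)-f(x)-\nabla f(x)^\top(y-x)\ge0$. Then
\[
\|\nabla f(x)-\nabla\varphi(y)\|^2\le2M\{D(y,x)+\delta\},\qquad\forall x,y\in\RR^p.
\]
\end{lemma}

\begin{proof}
For every $v\in\RR^p$,
\[
f(x)+\nabla f(x)^\top(y+v-x)\le f(y+v)\le\varphi(y+v)\le f(y)+\delta+\nabla\varphi(y)^\top v+\tfrac M2\|v\|^2.
\]
Choose $v=\{\nabla f(x)-\nabla\varphi(y)\}/M$.
\end{proof}

We need three classical facts. Let $\mu\in\Pt$ and let $\rho\in\Pt$ have a bounded density. For $t>0$, let $q_t$ be the smooth positive density of $\mu*\mathcal N_p(0,2t\I)$ and put $s_t=-\nabla\log q_t$.
\begin{itemize}
\item[(a)] We have $\int\|s_t\|^2q_t\le p/(2t)$ and $\int x^\top s_t(x)q_t(x)\,dx=p$. De Bruijn's identity reads $\frac d{dt}\Ent(q_t)=-\int\|s_t\|^2q_t$. Moreover $|\Ent(q_t)|=O(\log(1/t))$ as $t\to0$, because $q_t\le(4\pi t)^{-p/2}$ and the second moments stay bounded.
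\item[(b)] The optimal transport from $q_t$ to $\rho$ is the gradient of a convex function $\psi_t:\RR^p\to\RR$. Almost everywhere, $q_t=\rho(\nabla\psi_t)\det\nabla^2\psi_t$, where $\nabla^2\psi_t$ is the density of the absolutely continuous part of the distributional Hessian. These are the theorems of Brenier and McCann \citep[Theorems 2.12 and 4.8]{Vil}.
\item[(c)] The function $t\mapsto\frac12W_2^2(q_t,\rho)$ tends to $\frac12W_2^2(\mu,\rho)$ as $t\to0$ and is locally absolutely continuous on $(0,\infty)$. For almost every $t$ its derivative is $\int\{x-\nabla\psi_t(x)\}^\top s_t(x)q_t(x)\,dx$ \citep[Theorem 8.4.7 and Remark 8.4.8]{AGS}.
\end{itemize}

The next lemma is a version of the integration by parts used by \citet{CE} in his transport proof of the logarithmic Sobolev inequality.

\begin{lemma}\label{lem:ibp}
Let $\Phi:\RR^p\to\RR^p$ be a $C^1$ map whose Jacobian $\nabla\Phi$ is bounded, symmetric and positive semidefinite. If $X\sim q_t$ and $Z=\nabla\psi_t(X)$, then
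\[
\E\big[\Phi(Z)^\top s_t(X)\big]\ge\E\tr\big\{\nabla\Phi(Z)\nabla^2\psi_t(X)\big\}.
\]
\end{lemma}

\begin{proof}
Let $\psi^r$ be the convolution of $\psi_t$ with a standard mollifier of radius $r$. It is smooth and convex. As $r\to0$, we have $\nabla\psi^r\to\nabla\psi_t$ almost everywhere and locally boundedly, and $\nabla^2\psi^r\to\nabla^2\psi_t$ almost everywhere by the differentiation theorem for measures. Let $\chi_n$ be smooth compactly supported functions with $0\le\chi_n\uparrow1$ and $\|\nabla\chi_n\|\le1/n$. Integration by parts gives
\[
\int\tr\{\nabla\Phi(\nabla\psi^r)\nabla^2\psi^r\}\,\chi_nq_t=\int\Phi(\nabla\psi^r)^\top(\chi_ns_t-\nabla\chi_n)\,q_t.
\]
The integrand on the left is nonnegative. Let $r\to0$ and then $n\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. The last passage is justified because $\Phi(Z)$ and $s_t(X)$ are square integrable.
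\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
This is the shifting argument behind the bounds of \citet{AT}. Let $r=1-mh$, $V_k=\sum_{j=k+1}^Kr^{-2j}$ and $\eta_k=r^{-2k}/V_{k-1}$. Let $(X_k)$ be the chain \eqref{algo} started at $x$. With the same noise, define $Y_0=y$ and
\[
Y_k=\Psi(Y_{k-1})+\sigma\xi_k+d_k,\qquad d_k=\eta_k\{\Psi(X_{k-1})-\Psi(Y_{k-1})\}.
\]
Since $1-\eta_k=V_k/V_{k-1}$, induction gives $\|X_k-Y_k\|\le r^k(V_k/V_0)\|x-y\|$. Hence $Y_K=X_K$ and $\|d_k\|\le r^{-k}\|x-y\|/V_0$. Each $d_k$ is a function of $Y_0,\ldots,Y_{k-1}$. Comparing $(Y_k)$ with the unshifted chain started at $y$, the chain rule and the data processing inequality yield
\[
\KL\big(\Q^K(x,\cdot)\,\|\,\Q^K(y,\cdot)\big)\le\sum_{k=1}^K\frac{\E\|d_k\|^2}{2\sigma^2}\le\frac{\|x-y\|^2}{2\sigma^2V_0}.
\]
Here $\sigma^2\ge3h/2$ and $V_0\ge\sum_{k=1}^Ke^{2mhk}\ge(e^{2mT}-1)/(2mh)$. Integrate with respect to an optimal coupling of $\nu_0$ and $\pi_h$, then use the joint convexity of the divergence and Pinsker's inequality.
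\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $(X,Z)$ be an optimal coupling of $\nu$ and $\rho$. Put $Y=S^{-1}(Z)$ and $g=\nabla f(X)$. Then $Y\sim\pi$ and $Z=Y-h\nabla\varphi(Y)$. Since $(X-hg,Z)$ is a coupling of $\Psi_\#\nu$ and $\rho$,
\begin{align*}
\tfrac12W_2^2(\Psi_\#\nu,\rho)-\tfrac12W_2^2(\nu,\rho)
&\le\E\Big[-hg^\top(X-Y)-h^2g^\top\nabla\varphi(Y)+\frac{h^2}2\|g\|^2\Big]\\
&=-h\,\E[f(X)-f(Y)]-\frac{h^2}2\E\|\nabla\varphi(Y)\|^2\\
&\qquad+\E\Big[\frac{h^2}2\|g-\nabla\varphi(Y)\|^2-hD(Y,X)\Big].
\end{align*}
By Lemma~\ref{lem:coco} and $hM\le1$, the last expectation is at most $h^2M\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The proof uses only that $\varphi$ is convex with an $M$-Lipschitz gradient, and no relation between $\varphi$ and $f$. We may therefore assume that $\varphi$ is smooth. Indeed, mollifying $\varphi$ preserves these two properties, the gradients converge uniformly, and the Hessians converge boundedly and almost everywhere. With $\pi$ kept fixed, every term of the claimed inequality passes to the limit. Write $\mathbf H=\nabla^2\varphi$.

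\medskip\noindent\emph{Step 1: an interpolation.} For $u\in[0,h]$, define
\[
c=1-\lambda(h-u),\qquad b=2u-h,\qquad a=1+\lambda b,\qquad t=(1-\lambda h)u+\lambda u^2/2.
\]
Then $a,c\ge1/2$, $|b|\le h$ and $t\ge u/2$. Denoting derivatives in $u$ by a prime, we have $t'=c$ and $(uc)'=c+\lambda u=a$. At $u=h$ we have $c=1$ and $2t=\sigma^2$. Set
\[
G(u)=\tfrac12W_2^2(q_t,\rho)+uc\,\{\Ent(q_t)-\Ent(\pi)\}.
\]
By (a) and (c), $G$ is locally absolutely continuous on $(0,h]$, and the left-hand side of the lemma equals $G(h)-G(0+)$.

Let $X\sim q_t$, $s=s_t(X)$, $Z=\nabla\psi_t(X)\sim\rho$ and $Y=S^{-1}(Z)\sim\pi$. For almost every $u$,
\[
G'(u)=cp-c\,\E[Z^\top s]-uc^2\,\E\|s\|^2+a\{\Ent(q_t)-\Ent(\pi)\}.
\]
We now use $c^2\|s\|^2\ge2c\,\nabla\varphi(Y)^\top s-\|\nabla\varphi(Y)\|^2$ and the identity $Z+2u\nabla\varphi(Y)=Y+b\nabla\varphi(Y)$. They give
\begin{equation}\label{G1}
G'(u)\le cp-c\,\E\big[\{Y+b\nabla\varphi(Y)\}^\top s\big]+u\,\E_\pi\|\nabla\varphi\|^2+a\{\Ent(q_t)-\Ent(\pi)\}.
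\end{equation}

\medskip\noindent\emph{Step 2: elimination of $q_t$.} The map $\Phi=(\mathrm{id}+b\nabla\varphi)\circ S^{-1}$ satisfies $\Phi(Z)=Y+b\nabla\varphi(Y)$ and
\[
\nabla\Phi(Z)=\{\I+b\mathbf H(Y)\}\{\I-h\mathbf H(Y)\}^{-1}.
\]
The two factors commute, so this matrix is symmetric. It is also positive definite and bounded. Put $\mathbf N=\nabla\Phi(Z)\nabla^2\psi_t(X)$. By Lemma~\ref{lem:ibp}, $\E[\Phi(Z)^\top s]\ge\E\tr\mathbf N$. Almost surely $\mathbf N$ is a product of two positive definite matrices, so its eigenvalues are positive. Applying $x\ge1+\log x$ to the eigenvalues of $(c/a)\mathbf N$, we find
\begin{equation}\label{amgm}
c\tr\mathbf N\ge ap+ap\log(c/a)+a\log\det\mathbf N.
\end{equation}
By (b), $\E\log\det\nabla^2\psi_t(X)=\Ent(q_t)-\Ent(\rho)$. By a change of variables, $\Ent(\rho)=\Ent(\pi)-\E_\pi\log\det(\I-h\mathbf H)$. These entropies are finite, since the densities are bounded and have finite second moments. Hence
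\begin{equation}\label{logdet}
\E\log\det\mathbf N=\Ent(q_t)-\Ent(\pi)+\E_\pi\log\det(\I+b\mathbf H).
\end{equation}
When \eqref{amgm} and \eqref{logdet} are inserted into \eqref{G1}, the entropies cancel. As $a-c=\lambda u$, what remains is
\begin{equation}\label{G2}
G'(u)\le u\,\E_\pi\|\nabla\varphi\|^2-p\,(\lambda u+a\log c)-a\,\E_\pi\log\det\frac{\I+b\mathbf H}a.
\end{equation}

\medskip\noindent\emph{Step 3: integration over $[0,h]$.} The first term of \eqref{G2} contributes $\frac{h^2}2\E_\pi\|\nabla\varphi\|^2$. The second contributes zero, because $\lambda u+a\log c=(uc\log c)'$ and $uc\log c$ vanishes at both endpoints. For the third, note that for $x>-1$,
\[
x-\log(1+x)=\int_0^x\frac{v\,dv}{1+v}\le\frac{x^2}{2\min(1,1+x)}.
\]
Let $\omega\in[0,M]$ be an eigenvalue of $\mathbf H$ and take $x=b(\omega-\lambda)/a$. We obtain
\[
-a\log\frac{1+b\omega}a\le-b(\omega-\lambda)+\frac{b^2(\omega-\lambda)^2}{2\min(1+b\lambda,1+b\omega)}.
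\]
The linear term has integral zero, since $\int_0^hb\,du=0$. The minimum is at least $1$ when $b\ge0$ and at least $1/2$ when $b<0$. Since $du=db/2$, the integral of the right-hand side is at most
\[
\frac12\Big(\frac{h^3}6+\frac{h^3}3\Big)(\omega-\lambda)^2=\frac{h^3}4(\omega-\lambda)^2.
\]
Summing over the eigenvalues and integrating with respect to $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply \eqref{onestep} with $\varphi=f$, $\delta=0$ and $\nu_0=\pi_h$. Then $\nu_1=\pi_h$ and $\mu_1=\mu_0$, which proves \eqref{bias}. By Pinsker's inequality, $\|\pi_h-\pi\|_\TV\le hF_\lambda/\sqrt8$.

Next, let $v=\int\|x-\theta^*\|^2\pi_h(dx)$. Since $\Psi(\theta^*)=\theta^*$, invariance gives $v\le(1-mh)^2v+2hp$. Hence $v\le2p/\{m(2-mh)\}\le4p/(3m)$. For $\nu_0=\mathcal N_p(\theta^*,M^{-1}\I)$, the independent coupling shows that $W_2^2(\nu_0,\pi_h)\le p/M+v\le3p/m$. Lemma~\ref{lem:mix} and the triangle inequality now give \eqref{main}.
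\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
In view of \eqref{bias}, only the first inequality needs a proof. Let $g$ be smooth with compact support, and put
\[
\mathcal Lg=\Delta g-\nabla f^\top\nabla g,\qquad
\mathcal L_2g=\tfrac12\nabla f^\top\nabla^2g\,\nabla f-\nabla f^\top\nabla\Delta g+\tfrac12\Delta^2g-\tfrac\lambda2\Delta g.
\]
Both functions are bounded. Uniformly on $\RR^p$, as $h\to0$,
\begin{equation}\label{taylor}
\Q g-g=h\,\mathcal Lg+h^2\mathcal L_2g+O(h^{5/2}).
\end{equation}
On any fixed ball this is Taylor's formula of order four. Outside a sufficiently large ball, $g$, $\mathcal Lg$ and $\mathcal L_2g$ vanish, while $\Q g$ is exponentially small in $1/h$ because $\|\Psi(x)-\theta^*\|\ge\|x-\theta^*\|/2$.

Since $\nabla f$ is Lipschitz, we may integrate by parts under $\pi$. This gives $\E_\pi\mathcal Lg=0$ and
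\begin{gather*}
\E_\pi\Delta^2g=\E_\pi[\nabla f^\top\nabla\Delta g],\qquad
\E_\pi[\nabla f^\top\nabla^2g\,\nabla f]=\E_\pi[\nabla f^\top\nabla\Delta g]+\E_\pi\tr(\nabla^2f\,\nabla^2g),\\
\E_\pi(\mathcal Lg)^2=\E_\pi\|\nabla^2g\|_F^2+\E_\pi[\nabla g^\top\nabla^2f\,\nabla g].
\end{gather*}
In particular, $\E_\pi\mathcal L_2g=\frac12\E_\pi\tr\{(\nabla^2f-\lambda\I)\nabla^2g\}$.

Integrate \eqref{taylor} with respect to $\pi_h$, which tends to $\pi$ in total variation by \eqref{bias}. For $w=-h\mathcal Lg$ we get $\E_{\pi_h}w=h^2\E_\pi\mathcal L_2g+o(h^2)$. We also have $\log\E_\pi e^w=\frac{h^2}2\E_\pi(\mathcal Lg)^2+O(h^3)$. The variational inequality $\KL(\pi_h\|\pi)\ge\E_{\pi_h}w-\log\E_\pi e^w$ therefore yields
\[
\liminf_{h\to0}\frac{\KL(\pi_h\|\pi)}{h^2}\ge\frac12\,\E_\pi\Big[\tr\{(\nabla^2f-\lambda\I)\nabla^2g\}-\|\nabla^2g\|_F^2-M\|\nabla g\|^2\Big].
\]
The left-hand side does not depend on $g$, and the right-hand side is continuous in the Sobolev norm $H^2(\pi)$. By truncation and mollification, the inequality extends to $g=\eta g_0$, where $\eta>0$, $g_0(x)=f(x)-\frac\lambda2\|x-\bar\theta\|^2$ and $\bar\theta$ is the mean of $\pi$. We have $\nabla^2g_0=\nabla^2f-\lambda\I$ and $\E_\pi\nabla g_0=0$, so the Poincar\'e inequality gives $\E_\pi\|\nabla g_0\|^2\le F_\lambda^2/m$. The right-hand side is thus at least $\frac12F_\lambda^2\{\eta-(1+\kappa)\eta^2\}$. Take $\eta=1/\{2(1+\kappa)\}$.
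\end{proof}

\subsection{Proof of the result for H\"older gradients}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
We first check that \eqref{condA} holds for every $\delta>0$ with $M=\Lambda\delta^{\beta-1}$. This combines the inexact smoothness inequality of \citet{DGN} with the regularisation of \citet{LL}. By the weighted arithmetic--geometric mean inequality, for $r\ge0$,
\[
Lr^{1+\alpha}=(Mr^2)^{\frac{1+\alpha}2}\delta^{\frac{1-\alpha}2}\le\frac{1+\alpha}2Mr^2+\frac{1-\alpha}2\delta.
\]
Consequently, \eqref{holder} implies
\begin{equation}\label{inexact}
D(y,x)\le\frac L{1+\alpha}\|y-x\|^{1+\alpha}\le\frac M2\|y-x\|^2+\delta.
\end{equation}
Define
\[
U(z)=\sup_v\big\{f(z+v)-\tfrac M2\|v\|^2\big\},\qquad\varphi(x)=\inf_z\big\{U(z)+\tfrac M2\|x-z\|^2\big\}.
\]
The function $U$ is convex, and it is finite since $\alpha<1$. Its Moreau envelope $\varphi$ is therefore convex with an $M$-Lipschitz gradient. The choice $v=x-z$ shows that $\varphi\ge f$. For $z=x-\nabla f(x)/M$, inequality \eqref{inexact} gives $U(z)\le f(x)+\delta-\|\nabla f(x)\|^2/(2M)$, whence $\varphi(x)\le f(x)+\delta$.

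Let $J=\E_\pi\|\nabla f\|^2$, which is finite because $\pi$ has exponential tails. Integration by parts gives $\E_\pi\Delta\varphi=\E_\pi[\nabla f^\top\nabla\varphi]$. Lemma~\ref{lem:coco} with $y=x$ then shows that
\begin{equation}\label{J}
|J-\E_\pi\Delta\varphi|\le\sqrt{2M\delta J}\le J/2+M\delta.
\end{equation}
We use this for two values of $\delta$. For $\delta=p$, since $\Delta\varphi\le Mp$, it gives $J\le4Mp=4\Lambda p^\beta$. Denote this last quantity by $\bar J$.

Now take $\delta=h\bar J$, with the corresponding $M$ and $\varphi$. The step-size condition of Proposition~\ref{prop:avg} holds, because
\[
hM=(\Lambda h)^\beta(4p^\beta)^{\beta-1}\le2^{-\beta}4^{\beta-1}\le1/2.
\]
By \eqref{J}, $\E_\pi\Delta\varphi\le\frac32\bar J+hM\bar J\le2\bar J$. Since $\|\nabla^2\varphi\|_F^2\le M\Delta\varphi$, it follows that $h^2F_0(\varphi)^2/4\le hM\delta/2$. Proposition~\ref{prop:avg} with $\lambda=0$, together with $(x+y)^2\le2x^2+2y^2$ and $T\ge h$, gives
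\[
\KL(\bar\nu_K\|\pi)\le\frac{W_2^2(\nu_0,\pi)}T+\Big(2+\frac12+1\Big)hM\delta.
\]
Finally, $hM\delta=\Lambda h\,\delta^\beta\le4(\Lambda h)^{1+\beta}p^{\beta^2}$, which completes the proof.
\end{proof}

\end{document}
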